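# Greedy clustering of binary fingerprint vectors with randomly missing values: the effect of one extra clone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Figueroa, Borneman and Jiang proposed to classify DNA clones by partitioning their 0-1-$N$ fingerprints into the fewest groups of mutually compatible vectors. The problem is NP-hard, but they conjectured that their greedy algorithm GCP solves most practical instances exactly. We prove a form of this conjecture for arbitrary true fingerprints, assuming that entries go missing independently, at rates that depend only on the probe.

Suppose that no species has more than $m$ clones, and that with probability $1-\varepsilon$ the true clustering is the unique optimum. If every species receives one more clone, then with probability $1-O(m^3\varepsilon)$ the true clustering is optimal and GCP returns it. The constant is absolute. When the rates are bounded away from 1, we can replace $m$ by $O(\log nL)$, for $n$ clones and $L$ probes, at an additive cost of $O(n^{-3})$. In that case a randomized variant has the same guarantee and runs in polynomial time, however many values are missing. For such rates, the extra clone is unnecessary if every species has at least $C\log nL$ clones, for a suitable constant $C$. For small clusters and arbitrary tie-breaking, it cannot be dropped.

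**Keywords:** oligonucleotide fingerprinting, missing values, clique partition, greedy algorithm, probabilistic analysis

## 1 Introduction

In oligonucleotide fingerprinting, each clone of a DNA library is tested against $L$ probes. The outcome of a test is recorded as 0, as 1, or as $N$ if the signal is inconclusive. Clones with the same underlying 0-1 pattern form a taxonomic unit, which we call a *species*. The task is to sort the clones into species without knowing the patterns or their number.

Figueroa, Borneman and Jiang [8] formulated this task as BINARY CLUSTERING WITH MISSING VALUES (BCMV), a minimum clique partition problem. They proved it NP-hard and introduced the heuristic GREEDY CLIQUE PARTITION (GCP). In all of their simulations GCP returned the planted number of clusters, and they conjectured that it is optimal on most instances that arise in practice.

To address the conjecture, one must say which instances are practical. Random true fingerprints are a poor model, since related organisms have related fingerprints. We therefore let the true fingerprints and their abundances be arbitrary, and take only the positions of the $N$'s to be random and independent. We ask only that BCMV be a sound formulation for the population, meaning that its optimum is likely to be unique and equal to the true clustering. Let $\varepsilon$ be the probability that this fails.

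In this paper, we show that an exact solver for BCMV has very little advantage over GCP on such populations. If every species receives one more clone, GCP finds the true clustering, and this clustering is optimal, except with probability $21(m+2)^3\varepsilon$, where $m$ is the largest abundance (Theorem 3.2). The bound does not involve the number of species, the number of probes, or the rates of missing values.

If the rates are at most a constant $\beta<1$, we can say more.

- The number $m$ can be replaced by $O(\log nL)$, where $n$ is the number of clones, at an additive cost of $n^{-4}$ (Theorem 3.2).
- If all abundances exceed a large multiple of $\log nL$, no extra clone is needed. GCP is then optimal even when some clones fit several species (Theorem 3.3).
- GCP takes time exponential in the number of $N$'s per vector. A randomized variant, again with one extra clone per species, succeeds in time $(nL)^{O(1/(1-\beta))}$ (Theorem 3.4).

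The main step is an inequality for binary fingerprints (Lemma 2.4). It bounds the probability of any false clique in terms of the simplest kind, in which a single clone joins a foreign cluster. False cliques of that kind are unlikely whenever the optimum is likely to be the truth and unique.

After a short account of earlier work, Section 2 defines the model and estimates its cliques. Section 3 analyzes the greedy algorithm. Section 4 treats random true fingerprints and shows that the extra clone can be necessary. Section 5 lists open questions.

### 1.1 Previous Related Work on Clustering with Missing Values

Earlier theoretical work on BCMV concerns the worst case. With at most $p$ missing values per vector, the problem can be approximated within $2^p$ [8] and within $\min(1+\ln n,\,2+p\ln L)$ [9]. It is NP-hard [9] and APX-hard [2] already for $p=2$. Parameterized versions are studied in [6]. We know of no earlier theorem on the conjecture about GCP.

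The closest probabilistic analysis is that of Levick, Heckel and Shomorony [13], who study the same graph in DNA storage. They consider random codewords, in the range where false edges are much rarer than true ones, and their decoder tries all clique partitions of about the right size. Poddar and Jacob [15] prove recovery for an exact optimization problem under separation and coherence assumptions. Even [7] studies thresholds for Gaussian mixtures with missing data. Our results allow arbitrary fingerprints and clusters of constant size, and false edges may far outnumber true ones.

Our noise model is that of lossy population recovery [5, 14, 16]. There one estimates the frequency of every string to within $\delta$, which takes on the order of $\delta^{-2}$ samples or more, and one does not classify individual samples.

The idea that a clustering problem should be easy when its optimum is meaningful appears in [1, 4]. Our tools are the inequalities of Shearer [3], Finner [10], Friedgut [11] and Harris [12], and an argument of Seymour [17].

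## 2 The Random Model and Its Cliques

Two vectors in $\{0,1,N\}^L$ are *compatible* if there is no position where one has 0 and the other has 1. The *compatibility graph* has one vertex for each clone, even when vectors are repeated, and joins compatible clones. Every clique has a *resolution*, that is, a 0-1 vector compatible with all its members. BCMV asks for a partition of this graph into the fewest cliques.

**Definition 2.1** *A population $P$ consists of a set $S\subseteq\{0,1\}^L$ of $d$ species, an abundance $m_x\ge1$ for each $x\in S$, and rates $\beta_1,\dots,\beta_L\in(0,1)$. A random instance of $P$ has $m_x$ clones of each species $x$. Entry $j$ of each clone is replaced by $N$ with probability $\beta_j$, all independently. The true clustering groups the clones by species. We write $\varepsilon=\varepsilon(P)$ for the probability that it is not the unique minimum clique partition.*

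Throughout, $\beta<1$ is an upper bound on the rates, and $\mu=1-\beta$. A clique is *mixed* if it meets at least two species. A clone is *movable* if it is compatible with all clones of another species. Moving such a clone gives a second partition with at most $d$ parts. Hence a movable clone exists with probability at most $\varepsilon$.

Let $D(x,x')$ be the set of positions where $x$ and $x'$ differ. One clone of $x$ is compatible with $t$ given clones of $x'$ with probability
$$q_t(x,x')=\prod_{j\in D(x,x')}\theta_j(t),\qquad\text{where }\theta_j(t)=1-(1-\beta_j)(1-\beta_j^t).$$
For $T\subseteq S$, let $\sigma_t(T)$ be the sum of $q_t(x,x')$ over ordered pairs of distinct species of $T$.

We use Friedgut's inequality [11], which extends those of Shearer and Finner. Let $X$ be a finite set. Let $I_1,I_2,\dots$ be finitely many subsets of $\{1,\dots,r\}$, with weights $e_l>0$, such that each index lies in subsets of total weight at least 1. Then, for nonnegative functions $f_l$ on $X^{I_l}$,
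$$\sum_{x\in X^r}\prod_l f_l(x_{I_l})^{e_l}\le\prod_l\Big(\sum_{u\in X^{I_l}}f_l(u)\Big)^{e_l}.\tag{1}$$
When we apply (1) to sums over distinct species, we take $f_l=q_t$ off the diagonal and $f_l=0$ on it.

We first show that the sums $\sigma_t$ are small whenever $\varepsilon$ is.

**Lemma 2.2** *Let each species of $T$ have $t$ clones, and put $\sigma=\sigma_t(T)$. With probability at least $\sigma/(2+4\sqrt\sigma+\sigma)$, the first clone of some species of $T$ is compatible with all $t$ clones of another species of $T$.*

**Proof:** Order $T$. For each pair of species, consider the event that the first clone of the earlier one is compatible with all clones of the later one. Let $X$ count the events that occur, so that $\mathbb EX=\sigma/2$. Events for disjoint pairs are independent.

Consider pairs $\{x,x'\}$ and $\{x,x''\}$ with $x'\ne x''$. The probability that both events occur is a product over positions, and each $j\in D(x,x')\cup D(x,x'')$ contributes at most $\theta_j(t)$. Since the vectors are binary, such a position lies in exactly two of $D(x,x')$, $D(x,x'')$ and $D(x',x'')$. Other positions lie in none. The probability is therefore at most
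$$\big(q_t(x,x')\,q_t(x,x'')\,q_t(x',x'')\big)^{1/2}.$$
By (1), these terms sum to at most $\sigma^{3/2}$ over ordered triples. Thus $\mathbb EX^2\le\sigma/2+\sigma^2/4+\sigma^{3/2}$. The lemma follows from $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. □

**Corollary 2.3** *Let $S_t=\{x\in S:m_x\le t\}$. If $\varepsilon<1/7$, then $\sigma_t(S_t)\le7\varepsilon$ for every $t\ge1$.*

**Proof:** Append fictitious clones until each species of $S_t$ has exactly $t$. The event of Lemma 2.2 makes a real clone movable, and its probability is at least $\min(\sigma,1)/7$. □

The next lemma compares an arbitrary clique with those counted by $q_t$.

**Lemma 2.4** *Let $K\ge2$ distinct clones have species $x_1,\dots,x_K$, with repetitions allowed. They form a clique with probability at most*
$$\prod_{i<i'}q_{K-1}(x_i,x_{i'})^{1/(K-1)}.$$

**Proof:** Both quantities are products over positions. Fix a position with rate $e^{-\lambda}$, at which $a$ of the clones have true value 1 and $b=K-a$ have true value 0. There is no conflict at this position with probability
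$$T(a,b)=1-(1-e^{-\lambda a})(1-e^{-\lambda b}).$$
Exactly $ab$ pairs differ here, so we must prove
$$T(a,b)\le T(1,K-1)^{ab/(K-1)}.\tag{2}$$
This is trivial if $ab=0$. Otherwise put $H=K\lambda/2$ and $u=|a-b|\lambda/2$, and define
$$g(v)=\ln\big(2e^{-H}\cosh\sqrt v-e^{-2H}\big).$$
Then $\ln T(a,b)=g(u^2)$, $g(H^2)=0$, and $H^2-u^2=\lambda^2ab$. For $s>0$,
$$g'(s^2)=\frac{(\tanh s)/s}{2-e^{-H}/\cosh s}.$$
The numerator decreases with $s$ and the denominator increases, so $g$ is concave. Hence the slope
$$\frac{g(H^2)-g(u^2)}{H^2-u^2}=\frac{-\ln T(a,b)}{\lambda^2ab}$$
is nonincreasing in $u$. Among positive $a,b$ with sum $K$, the value of $u$ is largest at $a=1$. This proves (2). □

**Lemma 2.5** *Let each species of $T$ have at most $K$ clones, where $K\ge2$. These clones contain a mixed clique of size $K$ with probability at most $9K^2\sigma_{K-1}(T)$.*

**Proof:** We first note that
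$$\binom Kk\le K^{k(K-k)/(K-1)}.\tag{3}$$
To see this, we may assume $k\le K/2$. For $i<k$ and $t=K-1-2i$, we have $\binom K{i+1}/\binom Ki=(K+1+t)/(K+1-t)$. The logarithm of this ratio is convex in $t\in[0,K-1]$, with end values 0 and $\ln K$. So the ratio is at most $K^{t/(K-1)}$, and multiplying over $i<k$ gives (3).

Put $\sigma=\sigma_{K-1}(T)$ and $z=K^2\sigma$. We may assume $z\le1/9$. A mixed clique takes $k_1,\dots,k_r\ge1$ clones from distinct species $x_1,\dots,x_r$, where $r\ge2$ and $\sum k_i=K$. Fix this composition of $K$ and set
$$e_{ii'}=\frac{k_ik_{i'}}{K-1},\qquad e_i=\sum_{i'\ne i}e_{ii'}=\frac{k_i(K-k_i)}{K-1}\ge1,\qquad w=\frac12\sum_ie_i.$$
By (3), the clones can be chosen from given species in at most $K^{2w}$ ways. By Lemma 2.4 and (1), the expected number of choices of species and clones that give a clique is at most
$$K^{2w}\sum_{x_1,\dots,x_r\text{ distinct}}\ \prod_{i<i'}q_{K-1}(x_i,x_{i'})^{e_{ii'}}\le K^{2w}\sigma^w=z^w.\tag{4}$$

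Let $s=K-\max k_i\ge1$. Since $e_i\ge1$ and $e_i\ge k_is/K$, we have $w\ge\max(1,s/2)$. Deleting a largest part leaves a composition of $s$, and there are $2^{s-1}$ of those. The deleted part has $r$ possible places, while each clique is counted $r!$ times. The expected number of mixed cliques of size $K$ is therefore at most
$$\sum_{s\ge1}2^{s-1}z^{\max(1,s/2)}\le z\Big(3+\sum_{s\ge3}2^{s-1}3^{2-s}\Big)=7z.\qquad\square$$

For large cliques we use a different argument. A clone is *ambiguous* if it is compatible with the 0-1 vector of a species other than its own. Every ambiguous clone is movable. For a population with $n\ge2$ clones, set
$$m_0=\lceil7200\,\mu^{-3}\ln(nL)\rceil.$$
Give each unambiguous clone of species $x$ the *weight* $1/\max(m_x,m_0)$, and give ambiguous clones weight 0.

**Lemma 2.6** *With probability at least $1-n^{-4}$, for every $y\in\{0,1\}^L\setminus S$, the clones compatible with $y$ have total weight less than $1-\mu/4$.*

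**Proof:** Call the random set $E$ of missing positions of a clone its *mask*. Let $\nu(y,E)$ be the number of species that agree with $y$ outside $E$. A clone of $x$ with mask $E$ is unambiguous and compatible with $y$ exactly when $x$ is the only such species. Let $u_x$ be the probability of this event. The total weight $W(y)$ of the clones compatible with $y$ then has mean at most
$$U(y)=\sum_xu_x=\Pr(\nu(y,E)=1).$$

*Step 1: $U(y)\le1-\mu/3$ for $y\notin S$.* We follow Seymour's argument for incomparable families [17]. Suppose that $U(y)>1-\mu/3$. Since $y\notin S$, every $u_x$ is at most $1-\mu$. Collect species in decreasing order of $u_x$ until their total $a$ reaches $\mu/6$. Either one species suffices or $a<\mu/3$. In both cases the other species have total $b\ge\mu/6$.

Let $A$ be the event that some collected species agrees with $y$ outside $E$, and let $B$ be the same event for the other species. Both events are increasing in $E$, so Harris's inequality [12] gives $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$. Equivalently,
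$$\Pr(A\cap B)\Pr(\bar A\cap\bar B)\ge\Pr(A\cap\bar B)\Pr(\bar A\cap B).$$
The right side is at least $ab$. The two events on the left are disjoint, and each implies $\nu\ne1$. Hence $1-U(y)\ge2\sqrt{ab}\ge\mu/3$, a contradiction.

*Step 2: $\sum_yU(y)^h\le2d^{2/\mu}$ for $h=\lceil8\mu^{-1}\ln(2L)\rceil$.* Draw independent masks $E_1,\dots,E_h$, and let $J$ be the set of $y$ with $\nu(y,E_l)\ge1$ for all $l$. The sum is at most $\mathbb E|J|$.

Call a position *thin* if it lies outside fewer than $\mu h/2$ of the masks. Positions are thin independently, each with probability at most $e^{-\mu h/8}\le1/(2L)$ by Chernoff's bound. The projection of $J$ to the non-thin positions outside $E_l$ has at most $d$ elements. Apply (1) to the indicator functions of these $h$ projections, with weights $2/(\mu h)$. It shows that the projection of $J$ to all non-thin positions has at most $d^{2/\mu}$ elements. Each thin position contributes a further factor of at most 2, so
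$$\mathbb E|J|\le d^{2/\mu}\big(1+1/(2L)\big)^L\le2d^{2/\mu}.$$

*Step 3: the union bound.* Put $\tau=1-\mu/3$ and $k=\lceil\mu m_0/24\rceil\ge h$. For $y\notin S$, the variable $W(y)$ is a sum of independent terms in $[0,1/m_0]$, one for each clone. Let $Z(y)$ be the sum, over ordered $k$-tuples of distinct clones, of the products of their terms. Then
$$\mathbb EZ(y)\le U(y)^k\le\tau^{k-h}U(y)^h.$$
If $W(y)\ge1-\mu/4$, then $Z(y)\ge(W(y)-(k-1)/m_0)^k\ge(\tau+\mu/24)^k$. By Markov's inequality and Step 2, this happens for some $y\notin S$ with probability at most
$$2d^{2/\mu}\,\tau^{-h}(1+\mu/24)^{-k}\le53\,L^4n^{2/\mu}e^{-\mu^2m_0/600}\le n^{-4}.$$
Here we used $\tau^{-1}\le e^{\mu/2}$, $\ln(1+\mu/24)\ge\mu/25$, and $53\le n^6$. □

## 3 Analysis of the Greedy Algorithm

### 3.1 The Algorithm and Its Optimality

Following [8], a maximal clique is *unique* if one of its vertices lies in no other maximal clique. As long as vertices remain, GCP removes a unique maximal clique of the remaining graph if there is one, and a maximum clique otherwise. Our guarantees hold simultaneously for all ways of breaking ties.

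An *obstruction* of size $K$ is a mixed clique of $K$ clones, all of whose species have abundance at most $K$.

**Lemma 3.1** *Suppose that all abundances lie between 2 and $M^*$, that no clone is movable, and that there is no obstruction of size at most $M^*$. Then GCP returns the true clustering.*

**Proof:** Assume inductively that the remaining vertices form a union of true clusters, the largest of size $M$. A mixed clique with at least $M$ members would contain an obstruction of size $M$. Hence every remaining clique with at least $M$ members is a true cluster, and this includes every maximum clique.

If a vertex lies in only one maximal clique, that clique contains the true cluster of the vertex. Any further member would be movable. So both kinds of step remove a true cluster. □

Let $P^+$ be the population obtained from $P$ by raising every abundance by one. We can now prove the main result.

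**Theorem 3.2** *Let $P$ be any population, with largest abundance $m$, and let $\varepsilon=\varepsilon(P)$. On a random instance of $P^+$, the true clustering is a minimum clique partition and GCP returns it, except with probability at most*
$$21(m+2)^3\,\varepsilon.$$
*The failure probability is also at most $21(m_0+1)^3\varepsilon+n^{-4}$, where $n$ and $m_0$ refer to $P^+$.*

**Proof:** We may assume $\varepsilon<1/7$. Deleting the first clone of every species gives a random instance of $P$, and so does deleting the last. With probability at least $1-2\varepsilon$, the true clustering is the unique optimum of both. In that case the full instance needs $d$ cliques. It also has no movable clone, because such a clone would be movable in one of the two smaller instances.

The species with abundance at most $K$ in $P^+$ form the set $S_{K-1}$ of $P$. By Lemma 2.5 and Corollary 2.3, an obstruction of size $K$ exists with probability at most $63K^2\varepsilon$. Since
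$$2+63\sum_{K=2}^{m+1}K^2\le21(m+2)^3,$$
Lemma 3.1 gives the first bound.

For the second bound, use this estimate only for $K\le m_0$, and assume the conclusion of Lemma 2.6. As no clone is movable, none is ambiguous. A resolution of a mixed clique therefore lies outside $S$. But each member of an obstruction of size $K>m_0$ has weight at least $1/K$, so its total weight is at least 1. Hence no such obstruction exists. □

When all species are abundant, we need neither the extra clone nor uniqueness of the optimum.

**Theorem 3.3** *Suppose that the smallest abundance $m_{\min}$ of a population is at least $m_0$. With probability at least $1-n^{-4}$, a random instance has the following property. If no clique contains more than $\mu m_{\min}/8$ ambiguous clones, then GCP returns a minimum clique partition, which has $d$ parts. In particular, GCP returns the true clustering whenever it is the unique optimum.*

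**Proof:** Assume the conclusion of Lemma 2.6 and the bound on ambiguous clones. The ambiguous clones of one species form a clique, so the clones of each species have total weight at least $1-\mu/8$.

Take any clique partition and choose a resolution for each part. Suppose that $b$ species are not among the chosen vectors. Their unambiguous clones lie in parts whose resolutions are outside $S$. Each such part has weight less than $1-\mu/4$, so there are at least $b$ of them. The partition thus has at least $d$ parts.

Now suppose inductively that GCP has removed exactly the clones compatible with some member of a set $X\subseteq S$, in $|X|$ steps. All unambiguous clones of the other species remain. The next clique is maximal, so it consists of all remaining clones compatible with its resolution $y$. It suffices to show that it has weight at least $1-\mu/4$, since then $y\in S\setminus X$.

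A unique maximal clique contains all remaining clones of some species, so its weight is at least $1-\mu/8$. For a maximum clique, let $M$ be the largest abundance outside $X$. The clique has at least $(1-\mu/8)M$ members. At least $(1-\mu/4)M$ of them are unambiguous, and each of these has weight at least $1/M$. Thus GCP stops within $d$ steps.

Finally, if the true clustering is the unique optimum, then no clone is ambiguous. □

### 3.2 A Polynomial-Time Version of the Algorithm

The implementation of GCP in [8] takes time $O(p2^pn^2)$ when each vector has at most $p$ missing values. In our model $p$ may be proportional to $L$. Figure 1 gives a variant, called RGCP, that needs only the bound $\beta$ on the rates.

```
Procedure RANDOMCLIQUE(V)
    Q ← ∅
    while some clone of V \ Q is compatible with all of Q do
        add a uniformly random such clone to Q
    return Q

Algorithm RGCP
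    V ← all clones
    while V ≠ ∅ do
        call RANDOMCLIQUE(V) independently ⌈(nL)^(25/μ)⌉ times
        output a largest clique found and remove it from V
```
Figure 1: The algorithm RGCP.

**Theorem 3.4** *RGCP runs in time $(nL)^{O(1/\mu)}$. In the setting of Theorem 3.2, the true clustering of $P^+$ is a minimum clique partition and RGCP returns it, except with probability $O(\min(m,m_0)^3\varepsilon+n^{-3})$.*

**Proof:** The running time is immediate. Assume $\varepsilon<1/7$. We first bound the number of foreign clones that survive a few correct choices.

For $i\ge1$ put $b_i=\beta^{i-1}$. Since $1-\beta_j\le\ln(1/\beta_j)$,
$$\theta_j(i)=\beta_j\big(1+(1-\beta_j)\beta_j^{i-1}\big)\le\beta_j^{1-b_i}\le\theta_j(m)^{1-b_i}.$$
Also $q^{1-b}\le n^{6b}(q+n^{-6})$ for $q\in(0,1]$ and $b\in[0,1]$, as one sees by comparing $q$ with $n^{-6}$. Corollary 2.3, with $t=m$, now gives
$$\sigma_i(S)\le n^{6b_i}(7\varepsilon+n^{-4}).\tag{5}$$

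Let $\ell=\lceil6\mu^{-1}\ln(nL)\rceil\le m_0$. Consider a species $x$ with abundance $M$ in $P^+$, and a sequence of $k=\min(M,\ell)$ distinct clones of $x$. Let $f_i$ count the clones that belong to other species of abundance at most $M$ and are compatible with the first $i$ clones of the sequence. The *cost* of the sequence is
$$\sum_{i=1}^{k-1}n^{-6b_i}f_i/M,$$
plus 1 if $k<M$ and some position is missing in all $k$ clones.

Let $Y$ be the sum over all species of the average cost of their sequences. We have $\mathbb Ef_i/M\le\sum_{x'\ne x}q_i(x,x')$, so (5) gives
$$\mathbb EY\le\min(m,\ell)(7\varepsilon+n^{-4})+dL\beta^\ell\le7\min(m,\ell)\,\varepsilon+2n^{-3}.$$
By Markov's inequality and the proof of Theorem 3.2, we may therefore assume that $Y\le1/2$, that the optimum is $d$, and that the hypotheses of Lemma 3.1 hold. Fix such an instance.

Suppose that $V$ is a union of true clusters, and let $x$ be a most abundant species in $V$, with abundance $M$. As in Lemma 3.1, every clique in $V$ with at least $M$ members is a true cluster. So it suffices that one call returns the cluster of $x$.

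There are at least $(M/e)^k$ sequences for $x$, and at least half of them cost less than 1. A foreign clone compatible with all clones of such a sequence would be movable, because the sequence either contains every clone of $x$ or reveals every entry of $x$. Hence a call that starts with this sequence returns the cluster of $x$. It starts in this way with probability at least
$$\frac1n\prod_{i=1}^{k-1}\frac1{M+f_i}\ge\frac1n\,(2M)^{-(k-1)}\,n^{-6/\mu},$$
since $f_i\le Mn^{6b_i}$ and $\sum b_i\le1/\mu$.

Summing over these sequences, one call succeeds with probability at least $(2e)^{-\ell}n^{-1-6/\mu}\ge(nL)^{-21/\mu}$. A round therefore fails with probability at most $n^{-4}$, and there are at most $n$ rounds. □

## 4 Results for Simulated Data

The simulations in [8] use random true fingerprints and erase a fixed number of entries from each copy. We analyze the analogous model with independent erasures and equal abundances. There are $d$ independent uniform fingerprints with $m$ clones each, and all rates equal $\beta$. Two fingerprints may coincide, but Lemmas 2.2, 2.4, 2.5 and 3.1 do not require them to differ.

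Write $\theta(t)$ for the common value of the $\theta_j(t)$, and define
$$a_t=\frac{1+\theta(t)}2,\qquad L_t=\frac{2\ln d}{\ln(1/a_t)}.$$
Then $\mathbb Eq_t(x,x')=a_t^L$ and $L_1>L_2>\cdots$.

**Theorem 4.1** *Fix $m\ge2$ and $\beta$. Each of the following holds with probability tending to 1 as $d\to\infty$.*

*(a) If $L-L_{m-1}\to+\infty$, the true clustering is the unique optimum and GCP returns it.*

*(b) If $L-L_m\to-\infty$, the true clustering is not the unique optimum.*

*(c) If $m=5$, $\beta=0.99$ and $L=\lfloor L_4-\ln\ln d\rfloor$, the true clustering is the unique optimum, but for some way of breaking ties GCP returns more than $d$ clusters.*

**Proof:** Write $\sigma_t=\sigma_t(S)$. It is twice a sum of pairwise independent variables in $[0,1]$, and its mean is $d(d-1)a_t^L$. By Chebyshev's inequality, it is concentrated whenever its mean tends to infinity.

(a) Here $\mathbb E\sigma_{m-1}\to0$, so by Lemma 2.5 there is no mixed clique of size $m$. The true clusters are then the only cliques with at least $m$ members. This gives uniqueness, and Lemma 3.1 applies.

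(b) Here $\sigma_m\to\infty$ in probability, so Lemma 2.2 gives a movable clone.

(c) Put $A=d^2a_4^L$. Then $A\to\infty$ and $A=d^{o(1)}$, and we may assume $A/2\le\sigma_4\le2A$. Lemma 2.2, applied to four clones of each species, gives a mixed clique of size 5. Since $\mathbb E\sigma_5\to0$, Lemma 2.5 excludes cliques of size 6. The optimum is therefore $d$, and in any other optimal partition some species meets two disjoint mixed cliques of size 5.

Given the fingerprints, let $Y_x$ be the expected number of mixed cliques of size 5 that meet $x$. Disjoint sets of clones are independent, so two such disjoint cliques meet a common species with probability at most $\sum_xY_x^2$.

Put $\rho_x=\sum_{x'\ne x}q_4(x,x')$. In (4), restrict every factor involving $x_1$ to $x_1=x$. This replaces $\sigma_4^w$ by $\rho_x^{e_1}\sigma_4^{w-e_1}\le\rho_x\sigma_4^{w-1}$. As $w\le5/2$, we obtain $Y_x=O(\rho_xA^{3/2})$. Moreover,
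$$\mathbb E\sum_x\rho_x^2\le\frac{A^2}d+A\left(\frac{1+\theta(4)^2}{1+\theta(4)}\right)^L=d^{-\Omega(1)}.$$
Hence the optimum is unique with probability tending to 1.

It remains to exclude unique maximal cliques. For large $d$, the ratio $(\ln d)/L$ lies between $0.000098$ and $0.000099$. By Chernoff's bound, a clone has more than $0.015L$ known entries with probability at most $e^{-L/1200}\le d^{-8}$. Given a clone with at most that many, the first clones of the other species are compatible with it independently, each with probability at least $0.995^{0.015L}\ge d^{-0.8}$. So with probability tending to 1, every clone has a neighbor in another species.

A vertex lying in only one maximal clique would then lie in a clique of size 6. Hence GCP begins by taking a maximum clique, and it may take the mixed one. Its output then differs from the unique optimum. □

Part (c) shows that Theorem 3.2 is false without the extra clone. Part (a) reaches beyond the range $L>L_1/2$ analyzed in [13], in which false edges are rare. Indeed, $L_{m-1}/L_1\to1/(m-1)$ as $\beta\to1$. So for $m\ge4$ and $\beta$ close to 1, GCP is exact on graphs in which false edges outnumber true ones, in expectation, by a power of $d$.

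## 5 Concluding Remarks

When values are missing independently, the greedy algorithm of [8] recovers whatever an exact solver for BCMV recovers reliably. The price is one more clone per species and a factor $O(\min(m,m_0)^3)$ in the failure probability, up to an additive $n^{-4}$. Our constants are too large to explain experiments of the size reported in [8].

Several questions remain. For small clusters, we do not know how close GCP comes to the optimum when many clones are movable, or whether a better tie-breaking rule can replace the extra clone. The non-binary fingerprints suggested in [8] need a new idea, because Lemma 2.4 fails for three symbols. Three clones with different values at a position of rate $1-\mu$ avoid a conflict with probability $1-3\mu^2+2\mu^3$, which exceeds $\theta(2)^{3/2}$ for small $\mu$.

## References

[1] Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 21(5):643–660, 2012.

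[2] P. Bonizzoni, G. Della Vedova, and R. Dondi. Approximating clustering of fingerprint vectors with missing values. arXiv:cs/0511082, 2005.

[3] F.R.K. Chung, R.L. Graham, P. Frankl, and J.B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combinatorial Theory, Series A*, 43:23–37, 1986.

[4] A. Daniely, N. Linial, and M. Saks. Clustering is difficult only when it does not matter. arXiv:1205.4891, 2012.

[5] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. *Proc. ITCS*, 2012.

[6] E. Eiben, R. Ganian, I. Kanj, S. Ordyniak, and S. Szeider. The parameterized complexity of clustering incomplete data. *Proc. AAAI*, 2021.

[7] B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565, 2026.

[8] A. Figueroa, J. Borneman, and T. Jiang. Clustering binary fingerprint vectors with missing values for DNA array data analysis. *J. Computational Biology*, 11(5):887–901, 2004.

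[9] A. Figueroa, A. Goldstein, T. Jiang, M. Kurowski, A. Lingas, and M. Persson. Approximate clustering of fingerprint vectors with missing values. *Proc. CATS*, pages 57–60, 2005.

[10] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

[11] E. Friedgut. Hypergraphs, entropy, and inequalities. *American Mathematical Monthly*, 111(9):749–760, 2004.

[12] T.E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56:13–20, 1960.

[13] K. Levick, R. Heckel, and I. Shomorony. Achieving the capacity of a DNA storage channel with linear coding schemes. arXiv:2112.01630, 2021.

[14] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *Proc. FOCS*, 2013.

[15] S. Poddar and M. Jacob. Clustering of data with missing entries. arXiv:1801.01455, 2018.

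[16] Y. Polyanskiy, A.T. Suresh, and Y. Wu. Sample complexity of population recovery. *Proc. COLT*, 2017.

[17] P.D. Seymour. On incomparable collections of sets. *Mathematika*, 20:208–209, 1973.
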